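\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\begin{document}

\title[SGD with exact mini-batch noise]{Stochastic gradient descent with exact mini-batch noise\\{\small Invariant distributions and limit points for two-layer networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

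\begin{abstract}
In overparametrized learning, the noise of stochastic gradient descent (SGD) has low rank and vanishes at global minimizers. We study continuous time SGD with the exact covariance of this noise for two-layer tanh networks of arbitrary width. For training sets of at least eight generic inputs, we compute the span of the Lie brackets of the noise at \emph{every} parameter. Wherever the noise is non-zero, it misses only the directions which are forbidden by dead or duplicated neurons.

We deduce that, apart from distributions on rest points, there is at most one ergodic invariant distribution for each pattern of dead and duplicated neurons, and no other. SGD accumulates at positive loss only in sub-networks which cannot fit the data stably. From a fixed non-degenerate initialization, the law of its limit has a positive density on the entire manifold of stable minimizers. The main tool is Ax's theorem on the transcendence of exponentials.
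\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of fitting a model $h(\theta,\cdot)$ with parameters $\theta\in\R^m$ to data $(x_1,y_1),\dots,(x_n,y_n)$ by minimizing
\[
L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i=\frac12r_i^2,\qquad r_i(\theta)=h(\theta,x_i)-y_i .
\]
Each step of SGD uses the gradients of a few randomly chosen terms $\ell_i$. The standard continuous time model for this algorithm is the It\^o equation
\begin{equation}\label{eq sde}
\d\theta_t=-\big(\nabla L(\theta_t)+\lambda\theta_t\big)\,\d t+\sqrt{\frac\eta n}\,\sum_{i=1}^nZ_i(\theta_t)\,\d B^i_t,\qquad Z_i=\nabla\ell_i-\nabla L .
\end{equation}
Here $\eta>0$ is the quotient of learning rate and batch size, and $\lambda\ge0$ is an optional weight decay. The covariance $\Sigma=\frac1n\sum_iZ_i\otimes Z_i$ vanishes on the set $N=\{L=0\}$, and its rank is at most $n-1$, however large $m$ is.

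Wojtowytsch \cite{W2} isolated the first of these two features by replacing $\Sigma$ with a multiple of $L\cdot I$. That model has explicit invariant densities, which concentrate at flat minimizers at a critical noise level. The effect of low rank was left open. So were the uniqueness of the invariant distribution and convergence to it when $N$ is a manifold of positive dimension. Sub-Riemannian geometry is mentioned in \cite{W2} as a possible tool, with the reservation that its hypotheses may fail in machine learning.

For noise of low rank, even the qualitative picture is unclear. The process might be confined to unknown submanifolds which depend on the data. Each of them could carry invariant distributions, or keep SGD at positive loss forever. In this article, we find all submanifolds to which the noise is tangent when $h$ is a two-layer tanh network. Apart from the zeros of $\Sigma$, they come from the linear subspaces on which some neurons vanish or agree up to sign. Eight generic inputs suffice for this, for all labels and all widths. For non-zero labels, we obtain the following description of the long time behavior of \eqref{eq sde}.
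\begin{enumerate}
\item \emph{Invariant distributions.} Each of these finitely many subspaces carries at most one invariant density, which attracts in total variation if it exists. All invariant distributions are mixtures of these and of distributions on rest points.
\item \emph{Global convergence.} Let $\lambda=0$. If the network has at least $n$ neurons and $\eta$ is not too large, then almost surely every accumulation point of positive loss has fewer than $n$ distinct neurons. No assumption on local minima is made.
\item \emph{Minimum selection.} Let $\lambda=0$ and fix a non-degenerate initial condition. On the $(m-n)$-dimensional manifold of linearly stable minimizers, the law of $\lim_{t\to\infty}\theta_t$ is equivalent to the area measure.
\end{enumerate}

For the first two statements, it would not be enough to know the brackets of the noise at almost every $\theta$, since invariant distributions and accumulation points may lie in a null set. Moreover, brackets of unbounded length are needed as the width grows. We do not compute them. Instead, we follow the flow generated by two training examples and show that along it, the activations of some third example are transcendental over those of the first two. A hidden constraint then becomes an identity between rational functions, which we refute by locating their poles.

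The rest of the introduction reviews earlier work. Section \ref{section main} contains the results, and Section \ref{section conclusion} lists open problems. The proofs are in the appendices.

\subsection{Context}

The model \eqref{eq sde} was derived in \cite{LTE}. With the exact covariance, its long time behavior has been studied for least squares \cite{SP} and for diagonal linear networks \cite{PPF,ZLU}. For general losses, Barbieri, Bonforte and Ibarrondo \cite{BBI} construct stationary measures under confinement assumptions. Their convergence results concern uniformly elliptic or constant diffusion matrices. The global convergence theorem of \cite{W1} in discrete time requires noise which can point in every direction.

It is known that subspaces of dead or duplicated neurons are invariant, and Chen, Kunin, Yamamura and Ganguli \cite{CKYG} showed that the noise can make them attractive. Lie brackets of model gradients were used by Marcotte, Gribonval and Peyr\'e \cite{MGP} to count conservation laws which hold for all data sets; see \cite{BH} for a recent classification. Such counts depend on the dimension of the bracket span at generic parameters.

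The work closest to Theorem \ref{theorem brackets} is that of Zhao, Luo and Zhang \cite{ZLZ}. For two-layer networks, they prove that all manifolds which are invariant under $\nabla_\theta h(\cdot,x)$ for \emph{all} $x\in\R^d$ are induced by symmetry. With all inputs available, the gradients themselves span $\R^m$ at almost every point. On a fixed training set with $n<m$, they never do. In addition, the noise only provides the differences $r_i\nabla_\theta h(\cdot,x_i)-r_k\nabla_\theta h(\cdot,x_k)$, in which all neurons are coupled through the residuals.

Linear stability was proposed as a selection principle for minimizers in \cite{WME}. Chemnitz and Engel \cite{CE} proved in discrete time that the sign of a Lyapunov exponent determines the support of the limit of SGD. Their initial distribution has full support, so a trajectory may start next to any given minimizer. In Theorem \ref{theorem selection} the initial condition is deterministic, and all spreading is due to the noise.

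Several ingredients of our proofs are classical. Complex poles of $\tanh$ were used by Fefferman \cite{F} to recover a network from its output. Lemma \ref{lemma torus} is a form of the Kolchin--Ostrowski theorem \cite{Ko}, and Lemma \ref{lemma local} is an elementary case of the stable manifold argument for random maps \cite{R}.

\subsection{Notation and conventions}

We write $\sigma=\tanh$ and $G_{ik}=x_i\cdot x_k$. The transition kernel of \eqref{eq sde} is $P_t$. A distribution is a probability measure, and two measures are equivalent if they have the same null sets. By $\Lie(\theta)$ we denote the span of $Z_1,\dots,Z_n$ and all their iterated Lie brackets at $\theta$. Transcendence degrees are taken over $\C$.

\section{Continuous time SGD for two-layer networks}\label{section main}

\subsection{The network and the data}

We consider networks
\[
h(\theta,x)=\sum_{j=1}^Ha_j\,\sigma(w_j\cdot x),\qquad \theta=(\xi_1,\dots,\xi_H),\qquad \xi_j=(a_j,w_j)\in\R\times\R^d,
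\]
of any width $H\ge1$, so $m=H(d+1)$. With $u_{ji}=w_j\cdot x_i$, we have $\nabla\ell_i=r_iX_i$ for
\begin{equation}\label{eq X}
X_i=\big(\sigma(u_{ji}),\;a_j\,\sigma'(u_{ji})\,x_i\big)_{j=1}^H .
\end{equation}
Throughout the article, we assume that the inputs span $\R^d$ and are \emph{generic} in the following sense.
\begin{enumerate}
\item For $i\ne k$, the vectors $x_i,x_k$ are linearly independent and $G_{ik}/G_{kk}$ is irrational.
\item We have $n\ge8$. If $A_ix_1+B_ix_2$ is the orthogonal projection of $x_i$ onto the span of $x_1,x_2$, then $A_3,B_3,\dots,A_8,B_8$ are algebraically independent over $\Q$.
\end{enumerate}

\begin{remark}
The two conditions exclude countably many proper algebraic subsets. They hold for almost every choice of $n\ge 8$ inputs if $d\ge2$. They also hold for almost all inputs of the form $(x',1)$ if $d\ge3$, which covers neurons with a bias. If the inputs do not span $\R^d$, we replace $\R^d$ by their span. The remaining components of $w_j$ evolve deterministically and do not affect the others.
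\end{remark}

\subsection{The directions reached by the noise}

A subspace of $\R^m$ is called \emph{symmetric} if it is defined by equations of the form $\xi_j=0$, $\xi_j=\xi_{j'}$ or $\xi_j=-\xi_{j'}$. There are finitely many such subspaces, including $\R^m$. Let $V(\theta)$ be the smallest one which contains $\theta$. We call $\theta$ \emph{non-redundant} if $V(\theta)=\R^m$. The \emph{effective width} of $\theta$ is the number of its distinct non-zero neurons, counted up to sign.

The $j$-th component of $X_i$ is an odd function of $\xi_j$ alone, and this function is the same for all $j$. All coefficients of \eqref{eq sde} are therefore tangent to every symmetric subspace, and $\Lie(\theta)\subseteq V(\theta)$. Our main result is that there is no further constraint.

\begin{theorem}\label{theorem brackets}
For generic inputs, all labels, all widths and all $\theta\in\R^m$,
\[
\Lie(\theta)=\begin{cases}V(\theta)&\text{if }\Sigma(\theta)\ne0,\\ \{0\}&\text{if }\Sigma(\theta)=0.\end{cases}
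\]
In particular, the noise satisfies H\"ormander's condition $\Lie(\theta)=\R^m$ if and only if $\theta$ is non-redundant and $\Sigma(\theta)\neq0$.
\end{theorem}

The proof is given in Appendix \ref{appendix brackets}. Some condition on the inputs is necessary.

\begin{example}
If the inputs are non-zero and pairwise orthogonal, every $X_k$ annihilates the functions
\[
a_j^2-\sum_{i=1}^n\frac{\sinh^2(u_{ji})}{G_{ii}},\qquad j=1,\dots,H
\]
(compare \cite{ZGWYD}). Then H\"ormander's condition fails everywhere.
\end{example}

\subsection{Invariant distributions}

\emph{For the rest of Section \ref{section main}, we also assume that all labels are non-zero.} The process is at rest at the points of
\[
\mathcal E=\{0\}\quad\text{if }\lambda>0,\qquad\qquad \mathcal E=\{0\}\cup N\quad\text{if }\lambda=0 .
\]
For a symmetric subspace $V\ne\{0\}$, set $\Omega_V=\{\theta: V(\theta)=V,\ \Sigma(\theta)\ne0\}$.

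\begin{theorem}\label{theorem invariant}
Let $\eta>0$ and $\lambda\ge0$. Solutions of \eqref{eq sde} exist for all times, and the following holds.
\begin{enumerate}
\item If $\theta_0\notin\mathcal E$ and $t>0$, the law of $\theta_t$ is equivalent to Lebesgue measure on $V(\theta_0)$.
\item Every symmetric subspace $V\ne\{0\}$ carries at most one invariant distribution $\pi_V$ with a density on $V$. If it exists, its density is smooth and positive on $\Omega_V$, and $P_t(\theta_0,\cdot)\to\pi_V$ in total variation for every $\theta_0\notin\mathcal E$ with $V(\theta_0)=V$.
\item Every invariant distribution is a convex combination of a distribution on $\mathcal E$ and those $\pi_V$ which exist.
\item If $\lambda>0$ and $\eta H<2$, the averages $\frac1T\int_0^TP_t(\theta_0,\cdot)\,\d t$ are tight. Each of their limit points as $T\to\infty$ is a convex combination of $\delta_0$ and distributions $\pi_V$ with $V\subseteq V(\theta_0)$.
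\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix invariant}. With weight decay, there are thus only finitely many ergodic invariant distributions, regardless of the number of local minima. In the situation of (4), there are two possibilities. Either SGD has the same limiting law from all non-redundant initial conditions, or from all of them its time averages concentrate on redundant networks. The collapse described in \cite{CKYG} is therefore the only obstruction to ergodicity on the set of non-redundant networks.

\subsection{Global convergence}

From now on, let $\lambda=0$. A minimizer $\theta^*\in N$ is \emph{regular} if the matrix $K_{ik}=X_i(\theta^*)\cdot X_k(\theta^*)$ is invertible. Near such a point, $N$ is a manifold of dimension $m-n$. Linearizing the equation for the residual $r=(r_1,\dots,r_n)$ at $\theta^*$ gives the matrix equation
\begin{equation}\label{eq linearized}
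\d\Psi_t=-\frac1nK\Psi_t\,\d t+\sqrt{\frac\eta n}\sum_{i=1}^nK\Big(E_i-\frac1nI\Big)\Psi_t\,\d B^i_t,\qquad\Psi_0=I,
\end{equation}
where $E_i$ projects onto the $i$-th coordinate. We call $\theta^*$ \emph{stable} if it is regular and
\[
\lim_{t\to\infty}\frac1t\,\E\log\|\Psi_t\|=\inf_{t>0}\frac1t\,\E\log\|\Psi_t\|<0 .
\]
The set of stable minimizers is denoted by $N_s$. Stability is a flatness condition relative to $\eta$. For example, a regular minimizer is stable if $\eta\max_iK_{ii}<2$, see Appendix \ref{appendix selection}.

\begin{theorem}\label{theorem convergence}
For every $\eta>0$ and every $\theta_0$, almost surely one of the following holds.
\begin{enumerate}
\item $\theta_t$ converges exponentially fast to a point of $N_s$.
\item Every accumulation point $\theta$ of $\theta_t$ as $t\to\infty$ satisfies $\theta\in N\setminus N_s$ or $V(\theta)\cap N_s=\emptyset$.
\end{enumerate}
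If $\theta_0\notin N$ and $V(\theta_0)\cap N_s\ne\emptyset$, the first alternative has positive probability. In particular, $\pi_V$ does not exist if $V\cap N_s\ne\emptyset$.
\end{theorem}

The second alternative includes divergence to infinity. A single stable minimizer, anywhere in parameter space, thus prevents SGD from accumulating at any non-redundant network of positive loss. For wide networks, most of the neurons have to be lost before SGD can stall.

\begin{corollary}\label{corollary wide}
There is a constant $C$, depending only on the data, with the following property. If $H\ge n$ and $\eta\,(H+C)<2$, then almost surely every accumulation point of $\theta_t$ has zero loss or effective width less than $n$.
\end{corollary}

\subsection{Minimum selection}

We denote the limit of $\theta_t$ by $\theta_\infty$ on the event that it exists.

\begin{theorem}\label{theorem selection}
Let $\eta>0$ and let $\theta_0\notin N$ be non-redundant. For every Borel set $A\subseteq N_s$,
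\[
\P\big(\theta_\infty\text{ exists and lies in }A\big)>0\qquad\Longleftrightarrow\qquad\mathcal H^{m-n}(A)>0,
\]
where $\mathcal H^{m-n}$ is the Hausdorff measure.
\end{theorem}

The last three results are proved in Appendix \ref{appendix selection}.

\begin{remark}
For a model which is linear in $\theta$, the limit is the orthogonal projection of $\theta_0$ onto $N$, whatever the noise does. Here, $n-1$ noise directions spread the limit over all $m-n$ dimensions and all connected components of $N_s$. If $m>n$ and $N_s\neq\emptyset$, the limit is therefore not the unique minimizer of any deterministic regularizer, even one which depends on $\theta_0$, $\eta$ and the data. Any preference among stable minimizers is expressed by the size of a density which is positive almost everywhere. This density may be very small far from the limit of the gradient flow.
\end{remark}

\section{Conclusion}\label{section conclusion}

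For two-layer tanh networks on generic inputs, we have shown the following about continuous time SGD with its exact covariance.
\begin{enumerate}
\item The low rank of the noise creates no constraints beyond the symmetries of the network.
\item Away from rest points, ergodic invariant distributions are determined by their pattern of dead and duplicated neurons.
\item SGD can only stall in sub-networks which cannot fit the data stably, and it can reach every part of the manifold of stable minimizers.
\end{enumerate}

Several questions remain. We have not determined for which $V$ the distribution $\pi_V$ exists, nor bounded the probability of collapse or divergence. Our arguments give no rate of mixing and no lower bound on densities. The proof uses that $\tanh$ is a rational function of an exponential and that there is one hidden layer, and we do not know the exact bracket span of deeper networks. Finally, the results concern the SDE. The discrete algorithm has bounded noise and can be trapped in wells which the diffusion leaves.

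\newpage
\appendix

\section{Proof of Theorem \ref{theorem brackets}: The brackets of the noise}\label{appendix brackets}

We use two classical results. The \emph{orbit} of a point under a family of vector fields is the set reached by following finitely many of their integral curves, forwards or backwards.

\begin{theorem}[\cite{Na}]\label{theorem nagano}
Every orbit of a family of real analytic vector fields is a connected immersed analytic submanifold. Its tangent space at each point is spanned by the fields and their iterated brackets.
\end{theorem}

\begin{theorem}[\cite{Ax}]\label{theorem ax}
Let $v_1,\dots,v_R$ with $R\ge1$ be germs of analytic functions of one variable which are linearly independent over $\Q$ modulo constants. Then
\[
\trdeg\C(v_1,\dots,v_R,e^{v_1},\dots,e^{v_R})\ge R+1 .
\]
\end{theorem}

If $\Sigma(\theta)=0$, all $Z_i$ vanish at $\theta$, and so do their brackets. We therefore fix $\theta^0$ with $\Sigma(\theta^0)\ne0$ and restrict all fields to $V(\theta^0)$. As coordinates we use one neuron from each group of non-zero neurons which agree up to sign, and we denote their number by $H$ again. Then $X_i$ still has the form \eqref{eq X}, while
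\[
r_i=\sum_{j=1}^H\mu_j\,a_j\,\sigma(u_{ji})-y_i,\qquad Z_i-Z_k=r_iX_i-r_kX_k
\]
with integer multiplicities $\mu_j\ge1$. Now $\theta^0$ is non-redundant, and we have to show that its orbit $O$ under the $Z_i$ has full dimension.

A covector $p=(p_j^a,p_j^w)_j$ is \emph{conormal} at $\theta\in O$ if it annihilates $T_\theta O$. In this case
\begin{equation}\label{eq conormal}
r_i\,\langle p,X_i\rangle=r_1\,\langle p,X_1\rangle\quad\text{for all }i,\qquad
\langle p,X_i\rangle=\sum_j\big[p_j^a\,\sigma(u_{ji})+a_j\,(p_j^w\cdot x_i)\,\sigma'(u_{ji})\big].
\end{equation}
We set $e_{ji}=\exp(2u_{ji})$, so that $\sigma(u_{ji})=(e_{ji}-1)/(e_{ji}+1)$. Recall also that $\sigma'=1-\sigma^2$.

\subsection{The flow of a single example}

The flow of $X_k$ is complete, since $|\dot a_j|\le1$ and $|\dot w_j|\le|a_j||x_k|$. It moves the neurons independently, and $u_{ji}-\frac{G_{ik}}{G_{kk}}u_{jk}$ is constant along it. We set
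\[
z_{jk}^\pm=\sqrt{G_{kk}}\,a_j\pm\sinh u_{jk},\qquad c_{jk}=z_{jk}^+z_{jk}^-=G_{kk}a_j^2-\sinh^2u_{jk}.
\]
Let $\mathcal M$ be the field of germs of meromorphic functions at $s=\infty$.

\begin{lemma}\label{lemma flow}
Let $\theta(s)$ be an integral curve of $X_k$. If $z_{jk}^+(0)=0$, then $a_j$ is bounded for $s\ge0$. If $z^+_{jk}(0)>0$, then $a_j$ and $\exp(u_{jk})$ agree with elements of $\mathcal M$ for large $s$, and
\[
a_j\sim s,\qquad \exp(u_{jk})\sim2\sqrt{G_{kk}}\,s\qquad\text{as }s\to+\infty .
\]
\end{lemma}

The case $z_{jk}^+(0)<0$ reduces to this by the symmetry $\xi_j\mapsto-\xi_j$.

\begin{proof}
We drop the indices. From $\dot a=\sigma(u)$ and $\dot u=Ga\sigma'(u)$, we get $\dot z^\pm=\pm\sqrt G\,z^\pm/\cosh u$. Thus $c$ is constant and $|z^-|$ is non-increasing. If $z^+(0)=0$, then $z^+\equiv0$, which proves the first claim.

If $z=z^+>0$, then $\sinh u=\frac12(z-c/z)$. Hence $z$ increases to infinity, and
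\[
\frac{\d s}{\d z}=\frac1{\sqrt G}\sqrt{\frac1{z^2}+\frac14\Big(1-\frac c{z^2}\Big)^2}.
\]
The right hand side is an analytic function of $z^{-2}$ near infinity, so its primitive contains no logarithm. Therefore $s(z)$ has a simple pole at infinity, and its inverse satisfies $z\in\mathcal M$ and $z\sim2\sqrt G\,s$. The claim follows from $2\sqrt G\,a=z+c/z$ and $e^u=\sinh u+\sqrt{1+\sinh^2u}$.
\end{proof}

\begin{lemma}\label{lemma uncentered}
Let $i\ne k$. Assume that at $\theta$ the numbers $|a_j|$ are distinct and $c_{jk}\ne0$ for all $j$. If $p$ annihilates $\mathrm{ad}_{X_k}^qX_i(\theta)$ for all $q\ge0$, then $p_j^a=0$ and $p_j^w\cdot x_i=0$ for all $j$.
\end{lemma}

\begin{proof}
After sign changes, we may assume that all $z_{jk}^+$ are positive. Let $\theta(s)$ be the integral curve of $X_k$ through $\theta$, and solve $\dot p=-DX_k^Tp$ along it. The derivatives of $\langle p(s),X_i(\theta(s))\rangle$ at $s=0$ are $\langle p,\mathrm{ad}^q_{X_k}X_i\rangle$. By analyticity,
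\begin{equation}\label{eq relation uncentered}
\langle p(s),X_i(\theta(s))\rangle=0\qquad\text{for all }s\in\R.
\end{equation}

{\bf Step 1.} We show that $p(s)$ has entries in $\mathcal M$. As the neurons are decoupled, each of the quantities
\[
b_j=p_j^a\,\sigma(u_{jk})+a_j\,(p_j^w\cdot x_k)\,\sigma'(u_{jk})
\]
is constant. Together with $\dot p_j^a=-(p_j^w\cdot x_k)\,\sigma'(u_{jk})$, this gives $\frac{\d}{\d s}(p_j^a/a_j)=-b_j/a_j^2$ for large $s$. Since $a_j^{-2}$ has a double zero at infinity, $p_j^a\in\mathcal M$. The formula for $b_j$ then shows that $p_j^w\cdot x_k\in\mathcal M$. The components of $p_j^w$ orthogonal to $x_k$ are constant.

{\bf Step 2.} Let $\gamma=G_{ik}/G_{kk}$. By Lemma \ref{lemma flow}, $e_{ji}=s^{2\gamma}g_j$ with $0\ne g_j\in\mathcal M$. The $g_j$ are distinct. Indeed, if $g_j=g_{j'}$, then $u_{jk}-u_{j'k}$ is constant, and the constant is zero by the asymptotics. The equation for $\dot u_{jk}$ then gives $a_j\equiv a_{j'}$, so $j=j'$.

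As $\gamma$ is irrational, the non-zero terms of a polynomial in $s^{2\gamma}$ over $\mathcal M$ have distinct orders of growth. So $s^{2\gamma}$ is transcendental over $\mathcal M$, and \eqref{eq relation uncentered} remains true with an indeterminate $\zeta$ in its place. At $\zeta=-1/g_j$, the term $\sigma'(u_{ji})$ has a double pole, $\sigma(u_{ji})$ has a simple pole, and all other terms are regular. Hence $a_j(p_j^w\cdot x_i)=p_j^a=0$ for large $s$. By analyticity, $p_j^w\cdot x_i$ and $p_j^a$ also vanish at $s=0$.
\end{proof}

\begin{lemma}\label{lemma residuals}
No residual vanishes identically on $O$.
\end{lemma}

\begin{proof}
Assume that $r_l\equiv0$ on $O$. Then $Z_k-Z_l=r_kX_k$ on $O$, and this is non-zero at $\theta^0$ for some $k\neq l$. So an arc of the integral curve $\theta(s)$ of $X_k$ through $\theta^0$ lies in $O$. By analyticity, $\sum_j\mu_ja_j\sigma(u_{jl})$ is constant on the whole curve.

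Since $X_k(\theta^0)\ne0$, one of the numbers $z_{jk}^\pm$ is non-zero. The substitution $(a(s),w(s))\mapsto(-a(-s),w(-s))$ preserves integral curves and replaces $z^+$ by $-z^-$. We may thus assume that some $z^+_{jk}$ is non-zero. By Lemma \ref{lemma flow}, every neuron with $z_{jk}^+\ne0$ satisfies $a_j\sigma(u_{jl})\sim\operatorname{sign}(G_{kl})\,s$, while the other terms stay bounded. The sum is therefore unbounded, a contradiction.
\end{proof}

\subsection{Two algebraic lemmas}

By a \emph{differential field} we mean a field of meromorphic germs at $s=0$ which contains $\C$ and is closed under differentiation.

\begin{lemma}\label{lemma torus}
Let $F$ be a differential field, let $v_1,\dots,v_H\in F$ be analytic, and set $e_j=\exp(2v_j)$. Assume that some $e_j$ is transcendental over $F$. Then there is $\kappa\in\Z^H\setminus\{0\}$ such that every polynomial $P$ over $F$ with $P(e_1,\dots,e_H)=0$ satisfies
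\[
P(\zeta^{\kappa_1}e_1,\dots,\zeta^{\kappa_H}e_H)=0\qquad\text{for all }\zeta\in\C\setminus\{0\}.
\]
In particular, $\kappa_j=0$ if $e_j\in F$.
\end{lemma}

\begin{proof}
Write $e^q=\prod_je_j^{q_j}$. The group $\Gamma=\{q\in\Z^H:e^q\in F\}$ has rank less than $H$. Choose $\kappa\neq0$ orthogonal to it.

Monomials from distinct cosets of $\Gamma$ are linearly independent over $F$. Otherwise, take a shortest relation and divide by one of its terms, so that it reads $1+\sum_qf_qe^q=0$ with $q\notin\Gamma$ and $0\ne f_q\in F$. Its derivative is a shorter relation and must be trivial. So each $f_qe^q$ is constant, which contradicts $q\notin\Gamma$.

Consequently, the part of $P$ which belongs to any one coset vanishes at $(e_1,\dots,e_H)$. The scaling multiplies this part by a single power of $\zeta$.
\end{proof}

\begin{lemma}\label{lemma count}
Let $v_{j1},v_{j2}$ for $1\le j\le H$ span a real vector space of dimension $\nu$, and set $v_{ji}=A_iv_{j1}+B_iv_{j2}$ for $3\le i\le8$. Let $R$ be the dimension of the $\Q$-span of all $v_{ji}$, and $R_0$ that of the $v_{ji}$ with $i\le2$. Then $R\ge R_0+3\nu$.
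\end{lemma}

\begin{proof}
Let $\mathcal U\subseteq\R^{H\times8}$ be the orthogonal complement of the set of rational matrices $q$ with $\sum q_{ji}v_{ji}=0$. It is defined over $\Q$ and has dimension $R$. Its projection to the first two columns has dimension $R_0$. For a plane $\Pi\subseteq\R^8$, let $\mathcal U(\Pi)$ consist of the matrices in $\mathcal U$ whose rows lie in $\Pi$.

Let $\Pi_*$ be spanned by $(1,0,A_3,\dots,A_8)$ and $(0,1,B_3,\dots,B_8)$. For every real linear functional $\phi$, the matrix $(\phi(v_{ji}))$ lies in $\mathcal U(\Pi_*)$. Thus $\dim\mathcal U(\Pi_*)\ge\nu$. This inequality expresses the vanishing of certain minors, which are polynomials in the $A_i,B_i$ with rational coefficients. By algebraic independence, these polynomials are zero. Hence $\dim\mathcal U(\Pi)\ge\nu$ on a dense chart of the Grassmannian, and by upper semicontinuity for every plane $\Pi$.

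We apply this to the coordinate planes of the columns $(3,4)$, $(5,6)$ and $(7,8)$. It follows that the projection of $\mathcal U$ to the first two columns has a kernel of dimension at least $3\nu$.
\end{proof}

\subsection{Separating the examples}

Set $Y=Z_1-Z_2=r_1X_1-r_2X_2$. Consider the following countable family of analytic functions: the $r_i$, the $c_{jk}$, all integer linear combinations $f$ of the $a_j$ and $u_{ji}$, and their derivatives $Yf$. We call $\theta\in O$ \emph{typical} if every function in this family which vanishes at $\theta$ vanishes on all of $O$. Typical points are dense in $O$ by Baire's theorem. By Lemma \ref{lemma residuals}, no residual vanishes at a typical point.

\begin{lemma}\label{lemma separation}
Let $\theta(s)$ be the integral curve of $Y$ through a typical point $\theta$. Let $F$ be a differential field which contains the coordinates of $\theta(s)$ and all $e_{j1}(s),e_{j2}(s)$. Assume that some $e_{ji}(s)$ is transcendental over $F$. If $p(s)$ is analytic, has entries in $F$ and is conormal at $\theta(s)$, then
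\[
\langle p(0),X_l(\theta)\rangle=0\qquad\text{for all }l=1,\dots,n .
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Fix $i$ as in the statement, and let $\kappa$ be given by Lemma \ref{lemma torus} for $v_j=u_{ji}$. Along the curve, \eqref{eq conormal} is a rational identity in $e_{1i},\dots,e_{Hi}$ with coefficients in $F$. We clear the denominators, apply the lemma with $\zeta=e^{2\tau}$ and evaluate at $s=0$. Writing $u_j=u_{ji}(\theta)$, we obtain
\begin{equation}\label{eq product}
\hat r(\tau)\,Q_p(\tau)=c_p\qquad\text{for all }\tau\in\R,
\end{equation}
where $c_p=r_1(\theta)\langle p(0),X_1(\theta)\rangle$ and
\begin{align*}
\hat r(\tau)&=\sum_j\mu_ja_j\,\sigma(u_j+\kappa_j\tau)-y_i,\\
Q_p(\tau)&=\sum_j\big[p_j^a\,\sigma(u_j+\kappa_j\tau)+a_j\,(p_j^w\cdot x_i)\,\sigma'(u_j+\kappa_j\tau)\big].
\end{align*}
Note that $\hat r(0)=r_i(\theta)\ne0$. Since $\kappa$ does not depend on $p$, identity \eqref{eq product} also applies to the differential of any linear function which vanishes on $O$.

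Let $J=\{j:\kappa_j\ne0\}$, which is not empty. We have $a_j\ne0$ for $j\in J$. Otherwise $a_j\equiv0$ on $O$, so $w_j(s)$ would be constant and $e_{ji}$ would lie in $F$. We divide $J$ into classes according to the value of $u_j/\kappa_j$.

{\bf Step 2.} We claim that $|\kappa_j|=|\kappa_{j'}|$ if $j\neq j'$ are in the same class. The linear function $\kappa_{j'}u_{ji}-\kappa_ju_{j'i}$ vanishes at $\theta$, hence on $O$. For its differential,
\[
Q(\tau)=G_{ii}\big[\kappa_{j'}a_j\,\sigma'(u_j+\kappa_j\tau)-\kappa_ja_{j'}\,\sigma'(u_{j'}+\kappa_{j'}\tau)\big].
\]
This tends to zero as $\tau\to\infty$, while $\hat r$ is bounded. So the constant in \eqref{eq product} is zero, and $Q\equiv0$. The two terms must then decay at the same rate, which proves the claim.

With $\eps_j=\operatorname{sign}\kappa_j$, the pair $(u_C,\kappa_C)=\eps_j(u_j,\kappa_j)$ is therefore the same for all $j$ in a class $C$. The class contributes
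\[
a_C\,\sigma(u_C+\kappa_C\tau),\qquad a_C=\sum_{j\in C}\eps_j\mu_ja_j,
\]
to the function $\hat r$.

{\bf Step 3.} We claim that $a_C\ne0$. Otherwise the linear function $a_C$ vanishes on $O$. For its differential, $Q(\tau)=\big(\sum_{j\in C}\mu_j\big)\sigma(u_C+\kappa_C\tau)$. This has exactly one real zero. By \eqref{eq product}, $\hat rQ\equiv0$, so $\hat r\equiv0$, which is false.

{\bf Step 4.} We return to the given $p$ and regard $\hat r$ and $Q_p$ as rational functions of $\zeta=e^{2\tau}$ on the Riemann sphere. Their poles lie in the sets $\{\zeta:e^{2u_C}\zeta^{\kappa_C}=-1\}$. These sets are contained in the circles $|\zeta|=e^{-2u_C/\kappa_C}$, which differ from class to class. By Step 3, every point of these sets is a pole of $\hat r$. Thus $\hat r$ is not constant and has a zero on the sphere, and $Q_p$ is finite there. We conclude that $c_p=0$. The lemma follows from \eqref{eq conormal}, as all residuals are non-zero at $\theta$.
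\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{theorem brackets}]
Let $\theta(s)$ be the integral curve of $Y$ through a typical point $\theta$. It satisfies
\begin{equation}\label{eq w dot}
\dot w_j=a_j\big(r_1\,\sigma'(u_{j1})\,x_1-r_2\,\sigma'(u_{j2})\,x_2\big).
\end{equation}
So $w_j$ moves in the span of $x_1,x_2$, and $u_{ji}=A_iu_{j1}+B_iu_{j2}$ modulo constants for $3\le i\le 8$. We define $\nu$, $R$ and $R_0$ as in Lemma \ref{lemma count} for the germs $u_{ji}(s)$ modulo constants.

{\bf Step 1. A transcendental activation.} We have $\nu\ge1$. Otherwise, \eqref{eq w dot} gives $a=0$ at $\theta$ and hence on $O$. The $w$-components of all $Z_i$ would then vanish on $O$, and so would the $a$-components by tangency. This contradicts $\Sigma(\theta^0)\ne0$.

Let $F_0$ be generated by the coordinates of $\theta(s)$ and the $e_{j1},e_{j2}$. It is a differential field. Let $v_1,\dots,v_\nu$ be a real basis of the span of the $u_{j1},u_{j2}$ modulo constants. The coordinates of $w_j$ are affine functions of $v$. By \eqref{eq w dot}, $a_jr_1\sigma'(u_{j1})$ is a linear function of $\dot v$. Hence $F_0$ is contained in the field generated by the $e_{j1},e_{j2}$ together with $v$, $\dot v$ and $r_1$. By Lemma \ref{lemma count},
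\[
\trdeg F_0\le R_0+2\nu+1<R+1 .
\]
Since all $u_{ji}$ lie in $F_0$, Theorem \ref{theorem ax} shows that some $e_{ji}$ is transcendental over $F_0$.

{\bf Step 2. Relations which involve two examples.} Let $\mathcal R$ be the real algebra of functions on parameter space generated by $a_j$, $e_{jk}^{\pm1}$ and $\sigma(u_{jk})$ for $k=1,2$ and all $j$. It is closed under partial derivatives and contains the entries of $X_1$, $X_2$ and $Y$. Let $\mathcal I\subseteq\mathcal R$ be the ideal of functions which vanish on $O$.

For $P\in\mathcal I$, the covector $\d P(\theta(s))$ is conormal and has entries in $F_0$. By Step 1, Lemma \ref{lemma separation} and the density of typical points,
\begin{equation}\label{eq ideal}
X_lP=0\text{ on }O\qquad\text{for all }P\in\mathcal I\text{ and all }l.
\end{equation}
In particular, $X_1$ and $X_2$ map $\mathcal I$ into itself.

If $a_j\in\mathcal I$, then \eqref{eq ideal} gives $\sigma(u_{jl})=0$ for all $l$, so $\xi_j=0$ on $O$. In the same way, $a_j\pm a_{j'}\in\mathcal I$ with $j\ne j'$ implies $\xi_j\pm\xi_{j'}=0$ on $O$. Both are impossible, because $\theta^0$ is non-redundant.

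Next, assume that $c_{j1}\in\mathcal I$. We compute
\[
X_2c_{j1}=a_j\,\sigma'(u_{j2})\,P,\qquad P=G_{11}\sinh(2u_{j2})-G_{12}\sinh(2u_{j1}).
\]
So $P\in\mathcal I$, and \eqref{eq ideal} shows that $\nabla_{w_j}P$ is orthogonal to $x_1$ and $x_2$ at typical points. This is absurd, as $\nabla_{w_j}P$ is a non-zero linear combination of these two vectors. The same argument applies to $c_{j2}$. Typical points therefore satisfy the hypotheses of Lemma \ref{lemma uncentered} for $k=1,2$.

Now let $P\in\mathcal I$ be arbitrary. On $O$, the differential $\d P$ annihilates $X_1$, $X_2$ and all their brackets. We apply Lemma \ref{lemma uncentered} with $(k,i)=(1,2)$ and $(2,1)$. Since $\nabla_{w_j}P$ lies in the span of $x_1,x_2$, we find that $\d P=0$ at typical points. So all partial derivatives of $P$ lie in $\mathcal I$. By induction, $P$ vanishes to infinite order on $O$. Hence $\mathcal I=\{0\}$.

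{\bf Step 3. We have $R=8H$.} Assume that $f=\sum_j\sum_{i\le8}q_{ji}u_{ji}$, with integer coefficients, is constant along $\theta(s)$. Then $Yf$ vanishes at $\theta$, hence on $O$. With $b_j=\sum_iq_{ji}x_i$,
\[
Yf=\sum_ja_j\big(r_1\,\sigma'(u_{j1})\,x_1\cdot b_j-r_2\,\sigma'(u_{j2})\,x_2\cdot b_j\big)\in\mathcal R .
\]
By Step 2, this function vanishes on the whole parameter space. Its coefficient of $a_j^2$ is
\[
\mu_j\big((\sigma\sigma')(u_{j1})\,x_1\cdot b_j-(\sigma\sigma')(u_{j2})\,x_2\cdot b_j\big),
\]
so $b_j$ is orthogonal to $x_1$ and $x_2$. This means that $q_{j1}+\sum_{i\ge3}q_{ji}A_i=0$ and $q_{j2}+\sum_{i\ge3}q_{ji}B_i=0$. Thus $q=0$.

{\bf Step 4. Arbitrary conormal covectors.} Let $p$ be conormal at $\theta$, and solve $\dot p=-DY^Tp$ along $\theta(s)$. The flow of $Y$ preserves $O$, so $p(s)$ is conormal at $\theta(s)$. The field $F_1$ generated by $F_0$ and the entries of $p(s)$ is a differential field.

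Since $Y$ depends on $w_j$ only through $u_{j1}$ and $u_{j2}$, the vector $\dot p_j^w$ lies in the span of $x_1,x_2$. So $F_1$ is generated by the $8H$ functions
\[
a_j,\quad u_{j1},\quad u_{j2},\quad e_{j1},\quad e_{j2},\quad p_j^a,\quad p_j^w\cdot x_1,\quad p_j^w\cdot x_2 .
\]
By Step 3 and Theorem \ref{theorem ax}, some $e_{ji}$ is transcendental over $F_1$. By Lemma \ref{lemma separation}, $p$ annihilates every $X_l(\theta)$.

We have shown that all $X_l$ are tangent to $O$ at typical points, and hence everywhere on $O$. So are their brackets. We apply Lemma \ref{lemma uncentered} to a conormal covector $p$ at a typical point, for $(k,i)=(2,1)$ and for $k=1$, $i\ge2$. This gives $p_j^a=0$ and $p_j^w\cdot x_i=0$ for all $i$ and $j$. As the inputs span $\R^d$, we have $p=0$. Thus $O$ has full dimension, and Theorem \ref{theorem nagano} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{theorem invariant}: Invariant distributions}\label{appendix invariant}

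The $a$-components of the coefficients of \eqref{eq sde} are bounded by $C(1+|a|)$. Apart from the term $-\lambda w$, the $w$-components are bounded by $C(1+|a|^2)$. So neither $a_t$ nor $w_t$ explodes. As the coefficients are smooth, $P_t$ has the Feller property, that is, it preserves bounded continuous functions. Symmetric subspaces are invariant by the uniqueness of solutions.

\begin{proof}[Proof of Theorem \ref{theorem invariant}]
{\bf Step 1. The zeros of the noise.} We have $\Sigma=0$ if and only if $r_iX_i$ does not depend on $i$. As the inputs are pairwise independent, the $w$-components then force $r_ia_j=0$ for all $i,j$. Hence $\{\Sigma=0\}$ is the disjoint union of the closed sets $N$ and
\[
N'=\big\{a=0,\text{ and }y_i\,\sigma(u_{ji})\text{ is independent of $i$ for each }j\big\}.
\]
Let $V\ne\{0\}$ be symmetric, and let $\xi_j$ be a neuron which does not vanish identically on $V$. Then $V\setminus\Omega_V$ is covered by the smaller symmetric subspaces and the two sets
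\[
V\cap\{r_1=r_2=0\},\qquad V\cap\{a_j=0,\ y_1\sigma(u_{j1})=y_2\sigma(u_{j2})\}.
\]
All of these are closed submanifolds of $V$ of co-dimension at least two. For the first set, note that $a\ne0$ on it, so $X_1$ and $X_2$ are independent. Thus $\Omega_V$ is open, connected and of full measure in $V$.

{\bf Step 2. Initial conditions in $\Omega_V$.} We work in $V$. An SDE with smooth, compactly supported coefficients which satisfies H\"ormander's condition at its initial point has an absolutely continuous law at all positive times \cite[Section 2.3]{Nu}. By Theorem \ref{theorem brackets}, this applies after we cut off the coefficients outside a large ball. Letting the radius tend to infinity, we see that $P_t(\theta_0,\cdot)$ has a density $\rho(t,\cdot)$ on $V$.

The Fokker--Planck equation has the form
\[
\partial_t\rho=\frac\eta{2n}\sum_iZ_i^2\rho+Z_0\rho+c\rho
\]
with a smooth vector field $Z_0$ and a smooth function $c$. By H\"ormander's theorem \cite{Ho}, $\rho$ is smooth on $(0,\infty)\times\Omega_V$. Locally, $e^{kt}\rho$ is a non-negative supersolution of the equation without the term $c\rho$, if $k$ is large. By Bony's maximum principle \cite{Bo}, its zeros propagate along the integral curves of the $Z_i$ at fixed $t$. Since $\Omega_V$ is connected and H\"ormander's condition holds there, any two of its points are joined by such curves. A single zero would thus imply $\rho(t,\cdot)\equiv0$ on $\Omega_V$, which is impossible. So $\rho>0$ on $(0,\infty)\times\Omega_V$.

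{\bf Step 3. Initial conditions without noise.} Let $\theta_0\notin\mathcal E$ with $\Sigma(\theta_0)=0$, and set $V=V(\theta_0)$. As long as a path stays in $\{\Sigma=0\}$, it solves $\dot\theta=-\nabla L-\lambda\theta$. This cannot last for a positive time:
\begin{itemize}
\item If $\theta_0\in N'\setminus\{0\}$, then $\dot a_j=y_i\sigma(u_{ji})$ at $t=0$ for every $i$. This is non-zero for some $j$, since the inputs span $\R^d$.
\item If $\theta_0\in N$, then $\lambda>0$ and the path is $e^{-\lambda t}\theta_0$. If an arc of this ray were in $N$, analyticity would give $0\in N$. But the labels are non-zero.
\end{itemize}
The condition $V(\theta)=V$ is open in $V$. So almost surely $\theta_q\in\Omega_V$ for some rational $q\in(0,t)$. The Markov property at the rational times and Step 2 prove (1).

{\bf Step 4. Classification.} The sets $S_V=\{\theta\notin\mathcal E:V(\theta)=V\}$ and $\mathcal E$ partition $\R^m$. By (1), $P_t(\theta,S_V)=1$ for $\theta\in S_V$, and the points of $\mathcal E$ do not move. The restriction of an invariant distribution to any of these sets is therefore invariant. By (1) again, an invariant distribution on $S_V$ has a density on $V$. This proves (3).

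Doob's theorem states that a Markov kernel with mutually equivalent transition probabilities has at most one invariant distribution. If it exists, the iterates converge to it in total variation from every point \cite{KS}. We apply this to $P_1$ on $S_V$ and recall that the distance to $\pi_V$ is non-increasing in $t$. Smoothness and positivity of the density follow as in Step 2. This proves (2).

{\bf Step 5. Tightness.} Let $\lambda>0$ and $\eta H<2$. The drift of $|a_t|^2$ is at most
\[
-\frac2n\sum_ir_i(r_i+y_i)-2\lambda|a|^2+\frac{\eta H}n\sum_ir_i^2\le C-2\lambda|a|^2 .
\]
So $\E|a_t|^2$ is bounded. By linear growth, $\E\sup_{t\le s\le t+1}|a_s|^2$ is bounded uniformly in $t$ as well. We express $w_t$ by variation of constants and apply the Burkholder--Davis--Gundy inequality on unit intervals. This gives
\[
\E|w_t|\le|w_0|+C\sum_{k\ge0}e^{-\lambda k}\,\sup_{t'\ge0}\E\sup_{t'\le s\le t'+1}\big(1+|a_s|^2\big).
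\]
Hence the averages are tight. By the Feller property, their limit points are invariant. They are supported in $V(\theta_0)$, so (4) follows from (3).
\end{proof}

\section{Proofs concerning convergence and minimum selection}\label{appendix selection}

Let $\theta^*\in N_s$. We complete the residual to smooth local coordinates $(r,z)\in\R^n\times\R^{m-n}$ in which $\theta^*=0$. We write \eqref{eq sde} in these coordinates and multiply the coefficients by a cut-off function which equals $1$ near $0$. The new coefficients are smooth, compactly supported and vanish on $\{r=0\}$.

They generate a stochastic flow $\Phi_t=(\Phi^r_t,\Phi_t^z)$ of smooth diffeomorphisms, and $\sup_{t\le T}\|\Phi_t-\mathrm{id}\|_{C^2}$ is integrable for every $T$ \cite[Chapter 4]{Ku}. The flow fixes $\{r=0\}$ pointwise. For small $z$, the matrix $\partial_r\Phi_t^r(0,z)$ solves \eqref{eq linearized} for the minimizer $(0,z)$.

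\begin{lemma}\label{lemma local}
There are $T>0$, $\delta\in(0,1)$ and a random variable $\eps>0$, depending only on the Brownian increments, such that almost surely the following holds for all $|r_0|\le\eps$.
\begin{enumerate}
\item If $|z_0|\le\delta/2$, then $\Phi_t(r_0,z_0)$ stays in the region where the cut-off equals $1$. It converges exponentially fast to a stable minimizer $(0,z_\infty)$.
\item The map $z_0\mapsto z_\infty$ is bi-Lipschitz on $\{|z_0|\le\delta/2\}$, and its image contains $\{|z|\le\delta/4\}$.
\end{enumerate}
If $\eps^{(k)}$ denotes the same variable for the increments after time $kT$, the sequence $\eps^{(k)}$ is stationary and ergodic.
\end{lemma}

\begin{proof}
{\bf Step 1.} Choose $T$ with $\E\log\|\Psi_T\|<0$. Set $D=\{|r|\le\delta,\ |z|\le\delta\}$ and
\[
c=\delta+\sup_D\|\partial_r\Phi_T^r\|,\qquad M=1+\sup_{t\le T}\|\Phi_t-\mathrm{id}\|_{C^2}.
\]
By monotone convergence, we can fix $\delta$ so small that $\E\log c<0$ and the cut-off equals $1$ near $D$. In particular, all minimizers in $D$ are stable.

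Let $(c_k,M_k)$ be the corresponding variables for the time interval $[kT,(k+1)T]$. These pairs are independent and identically distributed. Almost surely, $\gamma_k=c_0\cdots c_{k-1}$ decays exponentially, while $M_k\le k$ for large $k$. Since $c_k\ge\delta$, the sum
\[
S=\sum_{k\ge0}M_k\gamma_k\Big(1+\sum_{l<k}\frac{M_l}{c_l}\Big)
\]
is finite. We set $\eps=\delta/(4S)$. The last claim of the lemma holds because $\eps^{(k)}$ is a fixed function of $(c_l,M_l)_{l\ge k}$.

{\bf Step 2.} Let $(r_k,z_k)=\Phi_{kT}(r_0,z_0)$. If this point lies in $D$, then $|r_{k+1}|\le c_k|r_k|$, and the path moves by at most $M_k|r_k|$ in the next time interval. By induction, $|r_k|\le\eps\gamma_k$, and the path stays within distance $\eps S=\delta/4$ of its starting point. It therefore remains in $D$ and converges exponentially fast. This proves (1).

{\bf Step 3.} Let $\alpha_k=\|\partial r_k/\partial z_0\|$ and $\beta_k=\partial z_k/\partial z_0$, so that $\alpha_0=0$ and $\beta_0=I$. As $\partial_z(\Phi_T-\mathrm{id})$ vanishes on $\{r=0\}$,
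\[
\alpha_{k+1}\le c_k\alpha_k+M_k|r_k|\,\|\beta_k\|,\qquad\|\beta_{k+1}-\beta_k\|\le M_k\alpha_k+M_k|r_k|\,\|\beta_k\| .
\]
As long as $\|\beta_k\|\le2$, the first inequality gives $\alpha_k\le2\eps\gamma_k\sum_{l<k}M_l/c_l$. The second then shows that the increments of $\beta_k$ sum to at most $2\eps S\le\frac12$. By induction, $\|\beta_k-I\|\le\frac12$ for all $k$.

Thus $z_0\mapsto z_\infty-z_0$ is $\frac12$-Lipschitz, and by Step 2 it is bounded by $\delta/4$. Claim (2) follows from Banach's fixed point theorem.
\end{proof}

We fix $\eps_0>0$ with $\P(\eps>\eps_0)\ge\frac12$ and consider the neighbourhood
\[
U=\{|r|<\eps_0,\ |z|<\delta/2\}
\]
of $\theta^*$ in $\R^m$. Suppose that $\theta_t$ converges to a point of $U$. Since $\eps^{(k)}>\eps_0$ infinitely often, almost surely
\begin{equation}\label{eq capture}
\theta_{kT}\in U\quad\text{and}\quad\eps^{(k)}>\eps_0\qquad\text{for some }k\ge1 .
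\end{equation}
From that time on, Lemma \ref{lemma local} describes the trajectory. As countably many sets $U$ cover $N_s$, convergence to a point of $N_s$ is almost surely exponentially fast.

\begin{proof}[Proof of Theorem \ref{theorem convergence}]
Let $\mathcal C$ be the event that $\theta_t$ converges to a point of $N_s$, and let $f(\theta)$ be its probability for the initial condition $\theta$. By Lemma \ref{lemma local}, $f\ge\frac12$ on $U$. Hence $f\ge\frac12P_1(\cdot,U)$ everywhere.

Let $\theta\notin N$ be such that $V(\theta)$ contains a stable minimizer $\theta^*$, and let $U$ be the neighbourhood of $\theta^*$ above. Then $\theta\ne0$, and $P_1(\theta,U)>0$ by Theorem \ref{theorem invariant}. By the Feller property, $P_1(\cdot,U)$ is lower semicontinuous on $\R^m$. So $f$ is bounded below by a positive constant near $\theta$. The same is true near every point of $N_s$.

By the Markov property and L\'evy's zero-one law, $f(\theta_t)\to1_{\mathcal C}$ almost surely as $t\to\infty$ through the rationals. Paths are continuous, so outside $\mathcal C$ the trajectory cannot accumulate at a point near which $f$ has a positive lower bound. This proves the alternative and the claim on positive probability.

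Finally, let $V\cap N_s\ne\emptyset$. A stationary solution with law $\pi_V$ would converge to the closed set $N$ with positive probability. This contradicts $\pi_V(N)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary wide}]
{\bf Step 1.} Let $\theta^*$ be regular and let $v_t=\Psi_tv_0$. By \eqref{eq linearized}, the drift of $v^TK^{-1}v$ is
\[
-\frac2n|v|^2+\frac\eta n\Big(\sum_iK_{ii}v_i^2-\frac1nv^TKv\Big)\le-\frac1n\big(2-\eta\max_iK_{ii}\big)|v|^2 .
\]
If $\eta\max_iK_{ii}<2$, then $\E\|\Psi_t\|^2$ decays exponentially, and $\theta^*$ is stable by Jensen's inequality.

{\bf Step 2.} The functions $w\mapsto\sigma(w\cdot x_i)$ are linearly independent. To see this, restrict a relation to a line $w=sb$ for which the numbers $|b\cdot x_i|$ are positive and distinct, and consider the pole closest to $s=0$. So there are $\bar w_1,\dots,\bar w_n$ for which the matrix $(\sigma(\bar w_j\cdot x_i))$ is invertible. Choose $\bar a\in\R^n$ with $\sum_j\bar a_j\sigma(\bar w_j\cdot x_i)=y_i$ for all $i$, and set $C=|\bar a|^2\max_i|x_i|^2$.

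Let $\theta$ have effective width at least $n$, and choose $n$ of its groups of neurons, of sizes $\mu_1,\dots,\mu_n$. We assign the neuron $(\bar a_j/\mu_j,\bar w_j)$ to the $j$-th group, with the signs required by $V(\theta)$, and set all other neurons to zero. This is a regular minimizer in $V(\theta)$ with $K_{ii}\le H+C$. It is stable by Step 1, and the claim follows from Theorem \ref{theorem convergence}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem selection}]
By a countable covering, we may assume that $A\subseteq\{0\}\times\{|z|<\delta/4\}$ in one of the charts above. Define
\[
g(\theta)=\P\Big(\eps>\eps_0\text{ and }\lim_{t\to\infty}\Phi_t(\theta)\in A\Big)\qquad\text{for }\theta\in U,
\]
and $g=0$ elsewhere. We integrate over $z_0$ first and use Fubini's theorem with Lemma \ref{lemma local}(2). This shows that $\int g\,\d\theta>0$ if and only if $\mathcal H^{m-n}(A)>0$. By the Markov property and \eqref{eq capture},
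\[
\E\,g(\theta_T)\le\P\big(\theta_\infty\text{ exists and lies in }A\big)\le\sum_{k\ge1}\E\,g(\theta_{kT}).
\]
By Theorem \ref{theorem invariant}, the law of each $\theta_{kT}$ is equivalent to Lebesgue measure on $\R^m$. The left hand side is therefore positive if $\mathcal H^{m-n}(A)>0$, and the right hand side vanishes otherwise.
\end{proof}

\end{document}
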